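# Effects of summing first: a short convergence proof for Scaled L-SVRG

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the main theorem of Pasechnyuk, Gasnikov and Takáč, which bounds the non-convex rate of L-SVRG with a momentum preconditioner through the harmonic average of local Lipschitz constants. The mean and variance of one step yield two linear inequalities between the total progress and the total noise of a run, and the theorem follows by substitution. There is no Lyapunov function to tune and no external lemma. We obtain the stated leading constant, which the original argument misses by a factor of 3, and an error term 16 times smaller. We also make explicit the conventions of the original proof, without which the printed statement is false. Finally, we give conditions under which the error term disappears.

## 1. Literature review

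SVRG [5] and its loopless form L-SVRG [3, 6] correct a stochastic gradient with the help of a reference point. For non-convex functions, the usual analysis adds a tuned multiple of the squared distance to that point to the objective. It is due to Reddi et al. [13], and to Qian, Qu and Richtárik [12] in the loopless case. Sadiev et al. [14] extended it to the preconditioner of [4], with a rate that depends on global spectral bounds. Pasechnyuk, Gasnikov and Takáč [10, Theorem 6] moved to the norm of the preconditioner and obtained a harmonic average of local constants. This is the theorem we reprove; their results on Scaled SGD are not considered here. We know of no other proof of it: the sequel [11] has no variance reduction, and the recent short analyses [2, 9] treat strongly convex L-SVRG and PAGE without preconditioning.

We keep the distance to the reference point from [12, 13]. Bounding the accumulated variance directly is also an old idea [1], and Li, Ma and Giannakis [7] remarked that L-SVRG can be analysed without a Lyapunov function. Our contribution is a short argument of this kind for a variable norm and variable constants.

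## 2. One-step effects

Let $f=\frac1m\sum_{i=1}^m f_i$, where the $f_i:\mathbb R^n\to\mathbb R$ are differentiable and $f\geqslant f_*$. For $P\succ0$, write $\|x\|_P^2=\langle Px,x\rangle$ and $\|g\|_P^{*2}=\langle P^{-1}g,g\rangle$. We number the steps from $1$, because the proof in [10] sums from $t=1$ with initial gap $\Delta:=f(x_0)-f_*$.

> **Scaled L-SVRG.** Fix $p\in(0,1]$ and set $x_1=y_1=x_0$, $P_1=I$. At iteration $t\geqslant1$, draw a uniform index $i_t$ and a coin $\xi_t\in\{0,1\}$ with $\mathbb P(\xi_t=0)=p$, independently of each other and of the past. Set
> $$
> \begin{aligned}
> g_t&=\nabla f_{i_t}(x_t)-\nabla f_{i_t}(y_t)+\nabla f(y_t),\\
> x_{t+1}&=x_t-\eta_tP_t^{-1}g_t,\\
> y_{t+1}&=\xi_ty_t+(1-\xi_t)x_t,\\
> P_{t+1}&=\beta_{t+1}P_t+(1-\beta_{t+1})d_{t+1}.
> \end{aligned}
> $$

In [10], $d_{t+1}=\operatorname{diag}(z_t\circ\nabla^2f(x_{t+1})z_t)$ for a Rademacher vector $z_t$, truncated if necessary to keep $P_{t+1}$ positive definite, and $\Gamma$ bounds its entries. We need only $P_t\succ0$, $d_t\preccurlyeq\Gamma I$ with $\Gamma\geqslant0$, and $\beta_t\in[0,1]$. These give
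$$
P_{t+1}\preccurlyeq P_t+(1-\beta_{t+1})\Gamma I. \tag{1}
$$

Denote the step by $s_t=x_{t+1}-x_t$ and the offset from the reference point by $u_t=x_t-y_t$. Local smoothness with constant $L_t>0$ means
$$
\boxed{f(x_{t+1})\leqslant f(x_t)+\langle\nabla f(x_t),s_t\rangle+\tfrac{L_t}2\|s_t\|_{P_t}^2} \tag{2}
$$
$$
\boxed{\tfrac1m\textstyle\sum_{i=1}^m\|\nabla f_i(x_t)-\nabla f_i(y_t)\|_{P_t}^{*2}\leqslant L_t^2\|u_t\|_{P_t}^2} \tag{3}
$$
Condition (2) is stated in [10]. Condition (3) is used there tacitly, to bound the second moment of $g_t$.

The numbers $\eta_t>0$, $\beta_t$ and $L_t$ may depend on the draws made before iteration $t$, so adaptive momentum is covered. We write $\mathbb E_t$ for expectation given those draws. Each draw takes finitely many values, so all expectations are finite. Put $c_t=\eta_tL_t$.

**Proposition 1.** *Under (2) and (3),*
$$
\mathbb E_tf(x_{t+1})\leqslant f(x_t)-\left(1-\tfrac{c_t}2\right)\eta_t\|\nabla f(x_t)\|_{P_t}^{*2}+\tfrac12c_t^2L_t\|u_t\|_{P_t}^2, \tag{4}
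$$
$$
\mathbb E_t\|u_{t+1}\|_{P_t}^2\leqslant(1-p^2+c_t^2)\|u_t\|_{P_t}^2+\tfrac{\eta_t^2}p\|\nabla f(x_t)\|_{P_t}^{*2}. \tag{5}
$$

Both bounds come from writing a second moment as the squared mean plus the variance.

## 3. Cumulative effects

We describe a run of length $T$ by its progress $G$, its noise $V$, and the cost $R$ of changing the norm:
$$
G=\mathbb E\sum_{t=1}^T\eta_t\|\nabla f(x_t)\|_{P_t}^{*2},\qquad
V=\mathbb E\sum_{t=1}^Tc_t^2L_t\|u_t\|_{P_t}^2,\qquad
R=\Gamma\,\mathbb E\sum_{t=2}^{T+1}L_t(1-\beta_t)\|u_t\|_2^2.
$$

**Theorem 2.** *Assume (2), (3), and*
$$
c_t\leqslant\min\{\tfrac13,p\}\quad(t\geqslant1),\qquad
\frac{L_{t-1}}{L_t}\geqslant1-p^2+9c_t^2\quad(t\geqslant2). \tag{6}
$$
*Then $\frac34G\leqslant\Delta+\frac18R$.*

The proof, given in Appendix B.2, sums (4) and (5) separately to get
$$
\boxed{\tfrac56G\leqslant\Delta+\tfrac12V}\qquad\boxed{8V\leqslant G+2R} \tag{7}
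$$
and substitutes the second inequality into the first.

The theorem of [10] contains a constant $\alpha>0$. It is specified in the footnote to the proof there, by the requirement
$$
\alpha^2p^2\leqslant p^2-1+L_{t-1}/L_t\qquad(t\geqslant2). \tag{8}
$$

**Corollary 3** (Theorem 6 of [10]). *Assume (2), (3) and (8), with deterministic $L_t$ and $\eta_t$ such that*
$$
\eta_t\leqslant\min\left\{\frac{\alpha p}3,\ \frac34\,\frac p{5p+1}\right\}\frac1{L_t}.
$$
*Let $\overline x_T=x_\tau$, where $\tau\in\{1,\dots,T\}$ is drawn after the run with probabilities proportional to $\eta_t$. Then*
$$
\mathbb E\|\nabla f(\overline x_T)\|_{P_\tau}^{*2}\leqslant
\frac4{3\sum_{t=1}^T\eta_t}\left[f(x_0)-f_*+\frac\Gamma8\sum_{t=2}^{T+1}L_t\,\mathbb E\big[(1-\beta_t)\|x_t-y_t\|_2^2\big]\right].
$$
*For $\eta_t=\frac{\alpha p}{3L_t}$, the leading factor equals $\frac4{\alpha p}\frac{\overline L}T$, where $\overline L=T/\sum_{t=1}^TL_t^{-1}$.*

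Condition (8) survives a decrease of $\alpha$, so the largest permitted step can always be written as $\alpha p/(3L_t)$. The error coefficient $\Gamma/8$ replaces $2\Gamma$ in [10]. Remark 5 supplies a valid $\alpha$ even when (8) has no solution.

The corollary follows the proof in [10], rather than the printed text, on three points:

1. The harmonic form of the factor requires equality in the step size.
2. Smoothness includes the components, as in (3).
3. The number $p$ is the probability of *refreshing* $y_t$. The listing in [10] interchanges $p$ and $1-p$; for that listing, our results apply with $1-p$ in place of $p$.

Section 5 shows that the statement is false without any one of these.

The argument in [10] introduces Lyapunov weights $a_t$ and Young parameters $b_t$, imports a lemma on the preconditioner from [4], and solves a system of two inequalities for the step size. It ends with a decrease of $\eta_t/4$ per step, which gives $12/(\alpha p)$ instead of $4/(\alpha p)$. Even the fixed-norm analysis [12, Theorem 5.1] tunes two auxiliary constants. Here the noise enters (5) with coefficient $c_t^2$, hypothesis (6) provides $9c_t^2$, and the surplus sums to $8V$. Like any telescoping argument, ours can be repackaged with a Lyapunov function, but there is no weight to guess and no system to solve.

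## 4. Synthesis

The term $R$ arises because the norm $\|\cdot\|_{P_t}$ can grow quickly. If $d_t\succcurlyeq0$, however, the squared dual norm grows by a factor of at most $1/\beta_t$ (compare [10, Proposition 2]). We can exploit this by tracking differences of gradients, as in [6, 8]. The appropriate smoothness condition is then the one along the step:
$$
\tfrac1m\textstyle\sum_{i=1}^m\|\nabla f_i(x_{t+1})-\nabla f_i(x_t)\|_{P_t}^{*2}\leqslant L_t^2\|s_t\|_{P_t}^2. \tag{9}
$$
The following complement is not needed for Corollary 3.

**Theorem 4.** *Assume (2) and (9). If $d_{t+1}\succcurlyeq0$, $c_t\leqslant p/4$ and $\beta_{t+1}\eta_t\geqslant(1-p/4)\eta_{t+1}$ for all $t\geqslant1$, then $\frac34G\leqslant\Delta$. In particular, for deterministic $L_t$ and $\eta_t=p/(4L_t)$,*
$$
\mathbb E\|\nabla f(\overline x_T)\|_{P_\tau}^{*2}\leqslant\frac{16}{3p}\,\frac{\overline L}T\,\big(f(x_0)-f_*\big).
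$$

With a constant step size, any constant $\beta\geqslant1-p/4$ therefore gives the rate $O(1/T)$. There is no need to send $\beta_t$ to $1$.

## 5. Observed effects

One example explains the three conventions of Section 3. Take $n=1$, $m=2$, $x_0=1$ and $f_{1,2}(x)=(1\pm K)x^2/2$. Then $f(x)=x^2/2$, $d_t=P_t=1$ and $g_t=x_t\pm Ku_t$. For a constant step $\eta$,
$$
\mathbb Ex_{t+1}^2=(1-\eta)^2\,\mathbb Ex_t^2+\eta^2K^2\,\mathbb Eu_t^2. \tag{10}
$$
The trajectory does not depend on $\beta_t$, so for fixed $T$ and $K$ we can make the error term negligible by taking $\beta_t$ close to $1$. We use constant $L_t$ and $\alpha=3/8$. Then (8) holds, and the largest permitted step is $p/(8L_t)$.

**Step size.** Let $K=0$ and $L_t=1$. As $\eta\to0$, the expected squared gradient at $\overline x_T$ tends to $1$ for every $T$. An upper bound on $\eta$ alone therefore cannot give the harmonic estimate.

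**Components.** Condition (2) holds with $L_t=1$ for every $K$. But $u_2=-\eta$, so (10) gives $\mathbb Ex_3^2\geqslant\eta^4K^2$. Without (3), the estimate fails for $T=3$ and large $K$.

**The coin.** Let $K=1$ and $L_t=2$, so that (2) and (3) hold, and suppose that $y_t$ is *kept* with probability $p$. At $p=1$ we have $y_t\equiv1$ and $\eta=1/16$, so
$$
\mathbb Ex_{t+1}^2\geqslant\eta^2\,\mathbb E\big[x_t^2+(x_t-1)^2\big]\geqslant\eta^2/2=1/512.
$$
The claimed bound is $32/(3T)$, which is smaller for $T=10^4$. By continuity, it also fails for $p<1$ close to $1$.

## Appendix A. Additional theory

Under (2) and (3), the first inequality in (7) needs only $c_t\leqslant1/3$. The remarks below establish the second one, and hence the conclusion of Theorem 2, under alternatives to (6).

**Remark 5** (arbitrary local constants). Suppose that $0<\ell\leqslant L_t\leqslant\Lambda$ for $t\leqslant T+1$, and that $c_t\leqslant\alpha p/3$ with $\alpha\leqslant\sqrt{\ell/\Lambda}$. Then $c_t^2\leqslant p^2/9$ and $\eta_t/p\leqslant1/\ell$. By (1) and (5),
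$$
\mathbb E\|u_{t+1}\|_{P_{t+1}}^2\leqslant\left(1-\tfrac89p^2\right)\mathbb E\|u_t\|_{P_t}^2
+\tfrac1\ell\,\mathbb E\Big[\eta_t\|\nabla f(x_t)\|_{P_t}^{*2}+\Gamma L_{t+1}(1-\beta_{t+1})\|u_{t+1}\|_2^2\Big].
$$
Summing with $u_1=0$ gives $\frac89p^2\ell\sum_{t=1}^T\mathbb E\|u_t\|_{P_t}^2\leqslant G+R$. Since $c_t^2L_t\leqslant p^2\ell/9$, we get $8V\leqslant G+R$. Thus Corollary 3 also holds with $\alpha\leqslant\sqrt{\ell/\Lambda}$ in place of (8). This covers the informal assumption of [10] that all $L_t$ are near $1$.

**Remark 6** (longer steps). Steps of order $p^{2/3}$, as in [12, 14], are also available. For fixed vectors $v,w$ and any Euclidean norm,
$$
\mathbb E\|\xi_tv+w\|^2=(1-p)\big(\|v\|^2+2\langle v,w\rangle\big)+\|w\|^2
\leqslant\left(1-\tfrac p2\right)\|v\|^2+\tfrac2p\|w\|^2, \tag{11}
$$
because $2\langle v,w\rangle\leqslant\frac p2\|v\|^2+\frac2p\|w\|^2$. Take $v=u_t$ and $w=\mathbb E_ts_t$, and add the variance of $s_t$, bounded in Appendix B.1. This gives (5) with $1-p/2$ in place of $1-p^2$ and $2/p$ in place of $1/p$.

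Now let $L_t$ be non-increasing and $c_t\equiv c=p^{2/3}/4$, so that $c^2\leqslant p/16$. Multiplying by $L_t$, using (1) and summing, we obtain
$$
\tfrac{7p}{16}\,V/c^2\leqslant\tfrac{2c}p\,G+R.
$$
Hence $V\leqslant G/14+R/7$, which implies $8V\leqslant G+2R$.

## Appendix B. Omitted proofs

### B.1. Proof of Proposition 1

Means and variances are conditional on the past, and $\|\cdot\|=\|\cdot\|_{P_t}$. The step $s_t$ has mean $\bar s=-\eta_tP_t^{-1}\nabla f(x_t)$. Up to a fixed vector, it equals $-\eta_tP_t^{-1}(\nabla f_{i_t}(x_t)-\nabla f_{i_t}(y_t))$. A variance is at most the second moment, so (3) gives
$$
\|\bar s\|^2=\eta_t^2\|\nabla f(x_t)\|_{P_t}^{*2},\qquad
\mathbb E_t\|s_t-\bar s\|^2\leqslant c_t^2\|u_t\|^2.
$$
Taking $\mathbb E_t$ in (2) now gives (4).

The two terms of $u_{t+1}=\xi_tu_t+s_t$ are conditionally independent. Hence $u_{t+1}$ has variance at most $(p(1-p)+c_t^2)\|u_t\|^2$. By convexity, its mean satisfies
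$$
\big\|(1-p)u_t+p\,(\bar s/p)\big\|^2\leqslant(1-p)\|u_t\|^2+\|\bar s\|^2/p.
$$
Adding these two bounds gives (5). ∎

### B.2. Proof of Theorem 2

Summing (4), with $c_t\leqslant1/3$ and $f\geqslant f_*$, gives $\frac56G\leqslant\Delta+\frac12V$.

Write $\theta_t=1-p^2+9c_t^2\in[0,2]$ and $D_t=L_t\|u_t\|_{P_t}^2$. By (1) and (6),
$$
\theta_{t+1}D_{t+1}\leqslant L_t\|u_{t+1}\|_{P_t}^2+2\Gamma L_{t+1}(1-\beta_{t+1})\|u_{t+1}\|_2^2.
$$
By (5) and $c_t\leqslant p$,
$$
L_t\,\mathbb E_t\|u_{t+1}\|_{P_t}^2\leqslant\theta_tD_t-8c_t^2D_t+\eta_t\|\nabla f(x_t)\|_{P_t}^{*2}.
$$
Take expectations, combine the two lines and sum over $t=1,\dots,T$. Since $D_1=0$,
$$
0\leqslant\mathbb E[\theta_{T+1}D_{T+1}]\leqslant-8V+G+2R.
$$
Therefore $\left(\frac56-\frac1{16}\right)G\leqslant\Delta+\frac18R$, and $\frac56-\frac1{16}=\frac{37}{48}>\frac34$. ∎

### B.3. Proof of Corollary 3

We have $c_t\leqslant\frac34\frac p{5p+1}\leqslant\min\{\frac18,p\}$ and $9c_t^2\leqslant\alpha^2p^2$, so (8) implies (6). The left side of the claim equals $G/\sum_{t=1}^T\eta_t$, and Theorem 2 applies. For $\eta_t=\alpha p/(3L_t)$, we have $\sum_{t=1}^T\eta_t=\alpha pT/(3\overline L)$. ∎

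### B.4. Proof of Theorem 4

For an $m$-tuple $v$ of vectors, put $|v|_t^2=\frac1m\sum_i\|v^i\|_{P_t}^{*2}$. Define
$$
v_t^i=\nabla f_i(x_t)-\nabla f_i(y_t),\qquad w_t^i=\nabla f_i(x_{t+1})-\nabla f_i(x_t).
$$
Then $v_1=0$ and $v_{t+1}=\xi_tv_t+w_t$, where $\xi_t$ is independent of $w_t$ and of the past. Splitting $g_t$ into mean and variance gives
$$
\mathbb E_t\|g_t\|_{P_t}^{*2}\leqslant\|\nabla f(x_t)\|_{P_t}^{*2}+|v_t|_t^2. \tag{12}
$$
By (9), $|w_t|_t^2\leqslant\frac{p^2}{16}\|g_t\|_{P_t}^{*2}$. Hence (11) and (12) yield
$$
\mathbb E_t|v_{t+1}|_t^2\leqslant\left(1-\tfrac{3p}8\right)|v_t|_t^2+\tfrac p8\|\nabla f(x_t)\|_{P_t}^{*2}.
$$
Since $P_{t+1}\succcurlyeq\beta_{t+1}P_t$, we have $\beta_{t+1}P_{t+1}^{-1}\preccurlyeq P_t^{-1}$. The condition on $\beta_{t+1}$ then gives
$$
\left(1-\tfrac p4\right)\eta_{t+1}|v_{t+1}|_{t+1}^2\leqslant\eta_t|v_{t+1}|_t^2.
$$
Put $S=\mathbb E\sum_{t=1}^T\eta_t|v_t|_t^2$. Combining the last two displays and summing, we get $(1-\frac p4)S\leqslant(1-\frac{3p}8)S+\frac p8G$, that is, $S\leqslant G$. Finally, (2), (12) and $c_t\leqslant1/4$ give
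$$
G\leqslant\Delta+\tfrac18(G+S)\leqslant\Delta+\tfrac14G.
$$
This is the first claim. The second follows on dividing by $\sum_{t=1}^T\eta_t=pT/(4\overline L)$. ∎
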